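# Iteration bounds in terms of the smallest scaled coordinate for large-update interior-point algorithms with exact line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Hua gave the iteration bound $O(\lambda\sqrt n\log\frac n\varepsilon)$ for a large-update interior-point algorithm with a modified logarithmic kernel function. Here $\lambda=1+1/t_0$, where $t_0$ is an assumed lower bound on the argument of the kernel function. We study how the iteration count depends on such a bound when the line search is exact, the update parameter is fixed and the threshold is proportional to $n$. For a class of kernel functions $\psi$ that contains theirs, a run whose scaled coordinates never fall below $t_0$ takes $O(\psi''(t_0)\log\frac n\varepsilon)$ iterations, with no power of $n$. Our main result is a family of linear optimization problems that attains this order. It covers all sufficiently small $t_0$, all even $n\ge\psi''(t_0)^2$ and all $\varepsilon\le1$ with $\log\frac n\varepsilon\le\psi''(t_0)^{1/5}$. In this range the worst case is $\Theta(\lambda^2\log\frac n\varepsilon)$ for both the modified and the classical logarithmic kernel function.

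**Keywords** Linear programming · Interior-point methods · Kernel function · Exact line search · Lower bound

**Mathematics Subject Classification** 90C05 · 90C51 · 90C60

## 1 Introduction

Since Karmarkar's work [1], the iteration complexity of interior-point methods (IPMs) has been a central topic in linear optimization (LO). With the logarithmic barrier, the standard bounds are $O(\sqrt n\log\frac n\varepsilon)$ for small updates of the barrier parameter and $O(n\log\frac n\varepsilon)$ for large updates [2]. In computations, however, large-update methods use a line search, and their iteration counts hardly grow with $n$.

One line of research lowers the upper bound. Peng et al. [3] reached $O(\sqrt n\log n\log\frac n\varepsilon)$ with self-regular kernel functions, and Bai et al. [4] extended the analysis to eligible kernel functions. Ai and Zhang [5] obtained $O(\sqrt n\log\frac n\varepsilon)$ for a different wide-neighborhood method.

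A second line constructs hard problems. Powell [6] gave examples on which Karmarkar's algorithm is slow. Todd and Ye [7] proved an $\Omega(n^{1/3})$ bound for a class of long-step primal-dual methods, which is the closest predecessor of our lower bound. Redundant Klee–Minty cubes [8, 9] force nearly $\sqrt n$ steps on methods that follow the central path closely. Allamigeon et al. [10] showed that log-barrier methods are not strongly polynomial. These lower bounds are all expressed in terms of the size of the problem.

The present paper starts from the kernel function of Liu and Hua [11],

$$\psi(t)=\frac{t^2-1}{2}+2\ln\Big(1+\frac1t\Big)-2\ln2,\qquad t>0.\tag{1}$$

Their Theorem 5.2 gives $O(\lambda\sqrt n\log\frac n\varepsilon)$ iterations for large updates. The factor $\lambda=1+1/t_0$ comes from an estimate that is valid only for $t\ge t_0$. Their Corollary 5.3 treats $\lambda$ as a constant, which is not correct for the step size they analyze (Remark 4.3). Their bound nevertheless raises a natural question. If the scaled coordinates of all iterates do stay above a *floor* $t_0$, how many iterations can the method take?

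For exact line search, a fixed update parameter and a threshold proportional to $n$, we show that the answer is

$$\Theta\Big(\psi''(t_0)\log\frac n\varepsilon\Big).$$

This holds for a class that includes (1), the classical logarithmic kernel and the prototype self-regular kernels. The upper bound holds for every $n$. The lower bound requires small $t_0$, even $n\ge\psi''(t_0)^2$, $\varepsilon\le1$ and $\log\frac n\varepsilon\le\psi''(t_0)^{1/5}$. For (1), the factor $\lambda\sqrt n$ can thus be replaced by $\lambda^2$, and by no function of $\lambda$ of smaller order. We know of no earlier matching bounds in this parameter.

The upper bound is a short analogue of the condition-number estimate for steepest descent (see [12]). The main work is the lower bound, where every line search must be stopped early while no coordinate falls too far. We design the run first and recover the problem afterwards, as in performance estimation for first-order methods [13]. We use the variables $x+s$ and $x-s$, a device that goes back to Minty [14] and appears in recent work on long-step IPMs [15].

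Section 2 states the algorithm, and Sect. 3 introduces the class of kernel functions. Section 4 estimates the effect of one update and of one line search. Section 5 constructs the hard problems. The two bounds are proved in Sect. 6, and Sect. 7 concludes.

We use the following notation. Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-one vector. For a column vector $u$ we put $[u]=uu^T$. Logarithms are natural, and $a\asymp b$ means $a=\Theta(b)$.

## 2 The generic interior-point algorithm

Consider the pair

$$(P)\quad\min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. As in [11], we assume that $x=s=e$ is feasible. For $x,s>0$ and $\mu>0$, put

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad\delta=\tfrac12\|\nabla\Psi(v)\|.$$

The search direction is the unique solution of

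$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).\tag{2}$$

Let $f(\alpha)$ be the change in $\Psi$ caused by a step of size $\alpha$. *Exact line search* minimizes $f$ over those $\alpha\in(0,1]$ that keep $x$ and $s$ positive.

```
Input: threshold τ ≥ 1, accuracy ε > 0, update parameter 0 < θ < 1
x := e;  s := e;  μ := 1
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                    (inner iteration)
        solve (2) and find α by exact line search
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

**Fig. 1** The algorithm with exact line search

A run *has floor* $t_0\in(0,1]$ if $v\ge t_0e$ throughout. The floor is a property of the run, and the algorithm does nothing to enforce it. An update of $\mu$ only increases $v$.

## 3 Properties of the kernel and barrier functions

We call $\psi$ *admissible* if $\psi(1)=0$ and there are a constant $\nu\ge1$ and a positive $C^1$ function $\chi$ with $\chi(1)=1$ such that

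$$\psi'(t)=t\big(1-\chi(t^2)\big),\qquad 1\le-\frac{w\chi'(w)}{\chi(w)}\le\nu\qquad(t,w>0).\tag{3}$$

For (1) we have $\chi(w)=2/(w+w^{3/2})$ and $\nu=3/2$. For $\psi'(t)=t-t^{-q}$ with $q\ge1$ we have $\chi(w)=w^{-(q+1)/2}$ and $\nu=(q+1)/2$. The case $q=1$ is the classical logarithmic kernel.

Integrating (3) gives

$$a^{-\nu}\chi(w)\le\chi(aw)\le a^{-1}\chi(w)\qquad(a\ge1).\tag{4}$$

Hence $\beta(w):=w\chi(w)$ is nonincreasing. With $g(w):=\beta(w)-w$, the last right-hand side in (2) equals $\mu g(w)$.

By (3), $1+\chi(t^2)\le\psi''(t)\le1+(2\nu-1)\chi(t^2)$. For $t_0\le1$ we write

$$X=\chi(t_0^2),\qquad\Gamma=\psi''(t_0),\qquad\text{so that}\qquad 1\le X\le\Gamma\le2\nu X.\tag{5}$$

Since $\psi''\ge1$, the usual strong convexity inequalities $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$ hold. In particular, $\Psi(v)\le2\delta^2$.

**Lemma 3.1** *If $w,w'\ge t_0^2$, then $|g(w)|\le Xw$ and $|\chi(w)-\chi(w')|\le\nu X|w-w'|/\max\{w,w'\}$.*

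**Proof** The first claim follows from $0<\chi(w)\le X$. For $w\le w'$, (4) and Bernoulli's inequality give $\chi(w)\ge\chi(w')\ge\chi(w)\big(1-\nu(1-w/w')\big)$. □

Put $d=\Delta x\Delta s/\mu$. A step of size $\alpha$ changes $w$ into

$$w(\alpha)=w+\alpha g(w)+\alpha^2d.\tag{6}$$

By (2), $\sum d_i=0$ and $d_i\le g(w_i)^2/(4w_i)$. Therefore

$$\sum_i\frac{g(w_i)^2}{w_i}=4\delta^2,\qquad\sum_{d_i>0}d_i=\sum_{d_i<0}|d_i|\le\delta^2,\tag{7}$$

and differentiation gives

$$2f'(\alpha)=\sum_i\big(1-\chi(w_i(\alpha))\big)\big(g(w_i)+2\alpha d_i\big).\tag{8}$$

**Lemma 3.2** *If $v\ne e$, then $f$ is strictly convex and $f'(0)=-2\delta^2$. The exact step is unique, and it is either $1$ or the zero of $f'$.*

**Proof** Write $\psi(\sqrt w)=w/2+B(\ln w)$. The derivative $B'(u)=-\frac12\beta(\exp u)$ is negative and nondecreasing. The sum $\sum w_i(\alpha)$ is affine in $\alpha$. Each $\ln w_i(\alpha)$ is concave, and at least one is strictly concave. Hence $f$ is strictly convex. It tends to infinity at the boundary because $\beta\ge1$ on $(0,1]$. The value of $f'(0)$ follows from (7) and (8). □

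## 4 Analysis of the algorithm

### 4.1 Growth of the barrier function after an update

**Lemma 4.1** *After each update of $\mu$ we have $\Psi(v)\le\Psi_0:=\tau+\frac{\theta}{1-\theta}(n+2\tau)$.*

**Proof** Since $\psi'(t)\le t$, we have $\psi(t/\sqrt{1-\theta})\le\psi(t)+\frac\theta{1-\theta}\frac{t^2}2$. Also $t^2/2\le1+(t-1)^2\le1+2\psi(t)$. Now sum over the coordinates. □

### 4.2 Step size and decrease in an inner iteration

**Lemma 4.2** *Suppose that an exact step leads from $v\neq e$ to $v_+$, and that $v,v_+\ge t_0e$. Then*

$$\Psi(v_+)\le\Big(1-\frac1{4\nu X}\Big)\Psi(v).$$

**Proof** Let $\alpha^*$ be the exact step. Each $\sqrt{w_i(\alpha)}$ is a geometric mean of affine functions and hence concave. Thus $w(\alpha)\ge t_0^2e$ on $[0,\alpha^*]$. For $\alpha\le\min\{\alpha^*,1/X\}$, Lemma 3.1 and (6)–(8) give

$$\begin{aligned}2f'(\alpha)&=-4\delta^2+\sum_i\big(\chi(w_i)-\chi(w_i(\alpha))\big)g(w_i)-2\alpha\sum_i\chi(w_i(\alpha))d_i\\&\le-4\delta^2+\nu X(4\alpha\delta^2+2\alpha^2X\delta^2)+2\alpha X\delta^2\\&\le-4\delta^2(1-2\nu X\alpha).\end{aligned}$$

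By Lemma 3.2, $\alpha^*\ge1/(2\nu X)$. Integrating up to this value gives $f(\alpha^*)\le-\delta^2/(2\nu X)\le-\Psi(v)/(4\nu X)$. □

**Remark 4.3** The line search is essential. For (1), let $\rho$ be the inverse of $-\psi'/2$ on $(0,1]$, so that $\rho(z)\le1/z$. The proof of [11, Lemma 4.7] needs $t_0\le\rho(2\delta)$, which forces $\lambda>2\delta\ge\sqrt{2\tau}$.

The step size analyzed there is $\bar\alpha=(\rho(\delta)-\rho(2\delta))/(2\delta)\le1/(2\delta^2)$. By Lemma 3.2, a step of size at most $\bar\alpha$ lowers $\Psi$ by at most $1$. If $\theta$ is fixed and $\tau=\kappa n$ with fixed $\kappa$, the first nonempty inner loop starts at $v=te$, where $t$ is independent of $n$ and $\psi(t)>\kappa$. With such steps this loop takes $\Omega(n)$ iterations on every problem.

## 5 Construction of the worst-case problems

Fix an admissible $\psi$, $\theta\in(0,1)$ and $\kappa>0$. In this section $\Gamma$ is large, $\tau=\kappa n$, and

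$$n\text{ is even},\qquad n\ge\Gamma^2,\qquad0<\varepsilon\le1,\qquad\log\frac n\varepsilon\le\Gamma^{1/5}.\tag{9}$$

We prescribe step sizes of order $1/\Gamma$ and design the coordinates one at a time. Most coordinates, called the *bulk*, shrink evenly and favor a long step. For each iteration, a small group of *blocking* coordinates moves close to the boundary and stops the line search. A fixed-point argument then makes all required identities exact.

The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\psi,\theta,\kappa$. We take an integer $M$ that is large in terms of these constants and put $L=2M^3$. Constants in $O_L$ may also depend on $L$. The symbol $o(\cdot)$ refers to $\Gamma\to\infty$ with $L$ fixed, uniformly in all other quantities.

### 5.1 From trajectories to a linear problem

For a scalar sequence $x_0,\dots,x_K$, let $\dot x\in\mathbb R^K$ have the entries $\dot x_k=x_{k+1}-x_k$. Given positive numbers $\alpha_k,\mu_k$ for $0\le k<K$, a *trajectory* is a pair of positive sequences satisfying

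$$x_0s_0=1,\qquad s_k\dot x_k+x_k\dot s_k=\alpha_k\mu_kg(w_k),\qquad w_k:=x_ks_k/\mu_k.\tag{10}$$

We write $w_k^+=x_{k+1}s_{k+1}/\mu_k$, $p=(x+s)/2$ and $z=(x-s)/2$. Thus $xs=p^2-z^2$.

**Lemma 5.1** *Suppose that $n/2$ trajectories, counted with repetition, satisfy*

$$\sum\big([\dot p]-[\dot z]\big)=0.\tag{11}$$

*Then there is an LO problem with $n$ variables on which the steps $\alpha_k$ along (2), taken with $\mu=\mu_k$ from $x=s=e$, are strictly feasible. Each trajectory gives the products $x_ks_k$ of two coordinates.*

**Proof** For each trajectory, take one coordinate with primal and dual values $(x_k/x_0,s_k/s_0)$ and one with $(s_k/s_0,x_k/x_0)$. This defines vectors $\mathbf x_k,\mathbf s_k\in\mathbb R^n$ with $\mathbf x_0=\mathbf s_0=e$. Since $\dot x\dot s^T+\dot s\dot x^T=2[\dot p]-2[\dot z]$, condition (11) says that $\dot{\mathbf x}_k^T\dot{\mathbf s}_l=0$ for all $k,l$.

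Let the rows of $A$ be a basis of the span of the $\dot{\mathbf s}_l$. Take the right-hand side $Ae$ and the cost vector $e$. By (10), $(\dot{\mathbf x}_k,\dot{\mathbf s}_k)/\alpha_k$ solves (2) at $(\mathbf x_k,\mathbf s_k)$. □

### 5.2 A model of a blocking coordinate

If the right-hand side of the recurrence in (10) is zero and $\dot z_k=-1$, one step maps the product $W=xs$ to

$$T_z(W)=W\Big(1-\frac1{z^2+W}\Big).$$

We need orbits of this map that end on the boundary. For $\varphi\in[0,\frac14]$, put $P_0=1$. For $j\ge1$, let $P_j$ be the positive root of $P^2-P_{j-1}P=j-\varphi$. Put $W_j(\varphi)=P_j^2-(j-\varphi)^2$ and $W_{-1}=0$. Substitution gives

$$W_{j-1}=T_{j-\varphi}(W_j)=W_j(1-P_j^{-2})\qquad(j\ge0).$$

**Lemma 5.2** *We have $\frac{15}{16}\le W_j\le C$ for $j\ge0$. There are an interval $[\varphi_-,\varphi_+]\subset[\frac18,\frac14]$ and numbers $H_j\asymp1$ such that, for every $j\ge0$:*

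1. *$|W_j-H_j|\le\frac1{100}$ on $[\varphi_-,\varphi_+]$;*
2. *the two numbers $W_j(\varphi_\pm)-H_j$ have opposite signs and modulus at least $c$.*

**Proof** We have $W_0=1-\varphi^2$ and $P_j\ge P_1\ge\frac32$ for $j\ge1$. Hence $W_j$ is positive and increasing in $j$, and $P_j\ge j-\frac14$. The product $\prod_{j\ge1}(1-P_j^{-2})^{-1}$ therefore converges uniformly, so the $W_j$ are uniformly bounded and equicontinuous. Choose a short interval and let $H_j$ be the value of $W_j$ at its midpoint. This gives the first claim.

The function $W_0$ is strictly decreasing. The function $W_1=\frac12(1+\sqrt{5-4\varphi})+\varphi(1-\varphi)$ is strictly increasing on $[0,\frac14]$. Each $P_j$ is nonincreasing in $\varphi$, so for $j\ge1$ the ratio $W_j/W_1\ge1$ is nondecreasing in $\varphi$. Thus $W_j$ increases over any interval by at least as much as $W_1$. This gives the second claim. □

Put $h_i=H_{\min\{i,M\}}^{-1/2}$ and $h=h_M$. Fix an integer $m_*\ge\sup_{j,j'}H_j/H_{j'}$. Let $m_i=1$ for $i<M$ and $m_i=m_*$ for $i\ge M$. Then $m_ih_i^2\le m_*h^2$, with equality for $i\ge M$.

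### 5.3 Prescribing the step sizes

Let $n_0$ be the least positive integer for which $\eta:=(4m_*Lh^2n_0/n)^{1/2}$ is at least $L^2/X$. Since $n\ge X^2$ and $L$ is large,

$$L^2/X\le\eta\le2L^2/X.\tag{12}$$

We say that a trajectory has *mass* $m$ if it is repeated $n_0m$ times.

Define $w_*>1$ by $\psi(\sqrt{w_*})=\kappa$. Let $j_0$ be the least $j$ with $(1-\theta)^{-j}>w_*$, and let $j_1$ be the least $j$ with $n(1-\theta)^j<\varepsilon$. The algorithm makes $j_1$ outer iterations, and those before $j_0$ contain no inner iteration.

Put $\bar r_{j_0-1}=1$ and $\bar r_j=(w_*(1-\theta)^j)^{1/2}$ for $j\ge j_0$. To outer iteration $j\in\{j_0,\dots,j_1\}$ we assign $\lceil\eta^{-1}\ln(\bar r_{j-1}/\bar r_j)\rceil$ steps, each with $\mu_k=(1-\theta)^j$. The total number $K$ of steps satisfies

$$J:=K\eta\asymp\log\frac n\varepsilon,\qquad J=O_L(\eta^{-1/5}).\tag{13}$$

Take parameters $\sigma_j\in[-\eta^{1/4},\eta^{1/4}]$. Let $r_0=1$, and let $r_k$ decrease geometrically during outer iteration $j$, ending at $\bar r_j\exp\sigma_j$. Then $r_{k+1}/r_k=1-\eta(1+o(1))$, and $\bar w_k:=r_k^2/\mu_k$ stays in a fixed compact subset of $(1,\infty)$. Define $\alpha_k$ by

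$$r_{k+1}^2-r_k^2=\alpha_k\mu_kg(\bar w_k).$$

It follows that $\alpha_k\asymp\eta$.

For a trajectory, put

$$\omega_k=\frac{x_ks_k}{r_k^2},\qquad\gamma_k=\frac{\alpha_kg(\bar w_k\omega_k)}{\bar w_k},\qquad a_k=\frac{\dot z_k}{p_k}.$$

If $\omega_k\asymp1$, then $\gamma_k=O(\eta)$. With the index $k$ omitted, the recurrence (10) becomes

$$\dot p=az+\frac{r^2\gamma}{2p},\qquad\dot x=ax+\frac{r^2\gamma}{2p},\qquad\dot s=-as+\frac{r^2\gamma}{2p}.\tag{14}$$

Consequently,

$$\frac{\dot x\dot s}{r^2}=-a^2\omega+\frac{az}p\gamma+\frac{r^2\gamma^2}{4p^2}\le\frac{\gamma^2}{4\omega},\tag{15}$$

$$\frac{r_{k+1}^2}{r^2}\,\omega_{k+1}=\omega+\gamma+\frac{\dot x\dot s}{r^2}=(1-a^2)\omega+\Big(1+\frac{az}p\Big)\gamma+\frac{r^2\gamma^2}{4p^2}.\tag{16}$$

As a function of $\omega\in[\frac12,2]$, the quantity $\omega+\gamma=(1-\alpha)\omega+\alpha\beta(\bar w\omega)/\bar w$ has slope in $[0,1-\alpha]$. Its value at $\omega=1$ is $r_{k+1}^2/r_k^2\ge1-\alpha$. Hence, whenever $\omega_k\in[\frac12,2]$,

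$$\omega_{k+1}-1=\vartheta_k(\omega_k-1)+\dot x_k\dot s_k/r_{k+1}^2\qquad\text{for some }\vartheta_k\in[0,1].\tag{17}$$

Below we always prescribe $z$, put $p_0=(1+z_0^2)^{1/2}$ and compute $p$ from (14). The sequences $x$ and $s$ remain positive as long as $\omega$ does, because $s_kx_{k+1}+x_ks_{k+1}=r_k^2(2\omega_k+\gamma_k)>0$.

Finally, put $\pi_l=(1+|l|)^{-1}+\eta$. Since $K\eta^2=o(1)$, we have $\sum_{|l|\le K}\pi_l^2=O(1)$.

### 5.4 The bulk

The blocking trajectories will have masses $m_0,\dots,m_{K-1}$. The remaining mass is

$$N=\frac n{2n_0}-\sum_im_i=(1+o(1))\frac{2m_*Lh^2}{\eta^2}.$$

Put $K'=K+L+M$. Divide the $n_0N$ remaining places as evenly as possible among $K'+K$ bulk trajectories. Their masses $N_l$ satisfy $1/N_l=O(J\eta)$.

Let $i(1),\dots,i(K')$ be the list $0,\dots,K-1,\ 0,\dots,L-1,\ 0,\dots,M-1$. We introduce two more sets of parameters:

- vectors $\xi^1,\dots,\xi^{K'}\in\mathbb R^K$ with $|\xi^l_k|\le L^2\pi_{k-i(l)}$;
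- a symmetric positive semidefinite $K\times K$ matrix $G$ with all $G_{kk}\le\eta^{1/2}$.

Let $\xi^{K'+1},\dots,\xi^{K'+K}$ be the columns of $G^{1/2}$. Bulk trajectory $l$ is defined by

$$z^{(l)}_K=0,\qquad\dot z^{(l)}=R\xi^l/\sqrt{N_l},\qquad R:=\operatorname{diag}(r_0,\dots,r_{K-1}).$$

Put

$$\bar p=\frac1N\sum_lN_lp^{(l)},\qquad Z=\Big(\frac N{2m_*L}\Big)^{1/2}\bar p,\qquad\tilde G=\sum_lN_l\big[R^{-1}(\dot p^{(l)}-\dot{\bar p})\big].$$

Then

$$\sum_lN_l\big([\dot p^{(l)}]-[\dot z^{(l)}]\big)=2m_*L[\dot Z]+R(\tilde G-G)R-\sum_{l\le K'}[R\xi^l].\tag{18}$$

**Lemma 5.3** *For all parameter values and all $k,l$,*

$$\omega_k^{(l)}=1+O_L(J\eta),\qquad\sum_lN_l|\dot x_k^{(l)}\dot s_k^{(l)}|=O_L(r_k^2),$$

$$\tilde G_{kk}\le\eta^{1/2},\qquad\dot Z_k=-hr_k(1+o(1)).$$

**Proof** We have $\sum_k(\xi_k^l)^2=O_L(1)$ for each $l$ and $\sum_l(\xi^l_k)^2=O_L(1)$ for each $k$. While $\omega\in[\frac12,2]$, (15) gives $|\dot x\dot s|\le C(\dot z^2+\eta^2r^2)$. Induction with (17) proves the first claim, and summation over $l$ proves the second.

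For $l\le K'$, summing the increments from $k$ onwards gives $(z_k^{(l)}/r_k)^2=O_L(J\eta\log^2K)$. For $l>K'$ we have $\|\xi^l\|^2\le\eta^{1/2}$. Since $\sum_{k'\ge k}r_{k'}^2=O(r_k^2/\eta)$, the Cauchy–Schwarz inequality gives $(z^{(l)}_k/r_k)^2=O(J\eta^{1/2})$. In both cases $p_k^{(l)}/r_k=1+O_L(J\eta^{1/2})$.

Let $\bar\gamma_k=r_{k+1}^2/r_k^2-1$, which is the value of $\gamma_k$ at $\omega_k=1$. By (14),

$$\frac{\dot p_k^{(l)}}{r_k}-\frac{\bar\gamma_k}2=\frac{z^{(l)}_k}{p_k^{(l)}}\frac{\xi^l_k}{\sqrt{N_l}}+O_L(J\eta^{3/2}).$$

Using $\sum_{l>K'}(\xi_k^l)^2=G_{kk}$ and (13), we obtain

$$\sum_lN_l\Big(\frac{\dot p_k^{(l)}}{r_k}-\frac{\bar\gamma_k}2\Big)^2=O_L(J\eta\log^2K+J^2\eta)=o(\eta^{1/2}).$$

The left side equals $\tilde G_{kk}+N(\dot{\bar p}_k/r_k-\bar\gamma_k/2)^2$. This proves the third claim. It also gives $\dot{\bar p}_k=-\eta r_k(1+o(1))$, which proves the fourth. □

### 5.5 The blocking coordinates

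For $0\le i<K$ we introduce the last parameters:

$$\varphi_i\in[\varphi_-,\varphi_+],\qquad u_i>0\ \text{ with }\ 1/\eta\le\chi(u_i)\le L^2/\eta.$$

Note that $u_i=o(1)$. We define the blocking sequences for $i=K-1,\dots,0$ in this order. Put $F^i=x^{i+L}/2$ if $i+L<K$, and $F^i=Z$ otherwise. Let

$$z^i_k=\frac{h_i}h\big(F^i_k-F^i_i\big)-\varphi_ih_ir_i.\tag{19}$$

The sequences thus form $L$ chains, and each member is driven by the next one. This will make their contributions to (11) telescope.

We compute $p^i$ from (14), with one exception. Let $\tilde u_i$ be the value of $w_i^+$ that (14) produces in step $i$, which may be negative. We *reset* $p^i_{i+1}$ to $((z^i_{i+1})^2+\mu_iu_i)^{1/2}$, so that $w_i^+=u_i$, and continue from there. The parameters will later be chosen so that the reset changes nothing.

Define $D^i_k$ by $\dot z^i_k=-h_ir_kD^i_k$.

**Lemma 5.4** *For all parameter values, blocking sequence $i$ is well defined and positive. With the superscript $i$ omitted, it has the following properties.*

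- **(a)** *$|D_k-1|\le1/L$ for $k\le i+L/2$.*
- **(b)** *$|D_k|\le2L\pi_{k-i}$ and $z_k\le-Lh_ir_i/4$ for $k\ge i+L/2$.*
- **(c)** *$\omega_k\asymp1$ and $p_k\ge cr_k/\pi_{k-i}$ for $k\le i$.*
- **(d)** *We have $\tilde u_i\ge c$ at one endpoint of the range of $\varphi_i$ and $\tilde u_i\le-c$ at the other, in an order that depends only on $i$. The value $p_{i+1}$ is positive before the reset, and the reset changes it by at most $h_ir_i/10$.*
- **(e)** *$\chi(w_k^+)\le C\pi_{k-i}/\eta$ for $k>i$.*
- **(f)** *For all $k$ we have $\omega_k\le2$, $p_k\ge cr_k$, $|a_k|+|\gamma_k|\le C\pi_{k-i}$ and $\gamma_k=o(1)$.*

**Proof** We first derive (c)–(f) from (a) and (b) for the same $i$. We then prove (a) and (b) by downward induction on $i$. Since (a) and (b) contain no unspecified constants, no constant grows during the induction.

*Up to step $i$.* For $k<i$, (a) and (19) give

$$z_k\ge\tfrac12h_i\sum_{l=k}^{i-1}r_l\ge cr_k/\pi_{k-i}.$$

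While $\omega_k\in[\frac12,2]$, (15) therefore gives $|\dot x_k\dot s_k|\le Cr_k^2\pi_{k-i}^2$. By (17), $\omega_k=1+O(1/M)$ for all $k\le k_0:=\max\{i-M,0\}$.

Put $V_k=\omega_k/h_i^2$, so that $V_{k_0}=H_{i-k_0}+O(1/M)$. For $k_0\le k\le i$, (a) gives $z_k/(h_ir_k)=i-k-\varphi_i+O(M/L)$. As long as $|V_k-W_{i-k}(\varphi_i)|\le\frac1{20}$, we have $V_k\ge\frac78$, and (16) gives

$$V_{k+1}=T_{i-k-\varphi_i}(V_k)+O(M/L).$$

Here $V_{i+1}$ denotes the value before the reset. For $W\ge\frac78$,

$$1-\min\{\tfrac27,z^{-2}\}\le T_z'(W)=1-\frac{z^2}{(z^2+W)^2}\le1.$$

Products of these derivatives along the orbit thus lie in $[c,1]$. Since $M^2/L\le1/M$, the mean value theorem yields

$$V_k-W_{i-k}(\varphi_i)=\Lambda_k\big(H_{i-k_0}-W_{i-k_0}(\varphi_i)\big)+O(1/M),\qquad c\le\Lambda_k\le1.\tag{20}$$

By Lemma 5.2, the right side has modulus at most $\frac1{50}$. Hence (20) holds up to $k=i+1$, and (c) follows. As $W_{-1}=0$, Lemma 5.2 also gives the signs in (d).

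Since $a_iz_i>0$, (14) shows that $p_{i+1}>0$ before the reset. The reset changes $p_{i+1}^2$ by at most $(\frac1{50}+o(1))h_i^2r_i^2$, and the new value of $p_{i+1}$ is at least $|z_{i+1}|\ge h_ir_i$. This completes (d).

*After step $i$.* For $i<k\le i+L/2$, (a) gives

$$-z_k\ge h_ir_k\big((1-1/L)(k-i)+\tfrac18\big).$$

Together with (b), this shows that $p_k\ge h_ir_k$ and $|a_k|\le\min\{0.9,C\pi_{k-i}\}$ for $k>i$, as long as the sequence is positive. By (16),

$$w_k^+\ge(1-a_k^2)w_k+(1+a_kz_k/p_k)\,\alpha_kw_k(\chi(w_k)-1),$$

where $0.1\le1+a_kz_k/p_k\le1.9$. There are two cases.

- If $\chi(w_k)\ge2$, then $w_k^+\ge(1-a_k^2)w_k(1+c\eta\chi(w_k))$.
- If $\chi(w_k)<2$, then $w_k^+\ge(1-a_k^2)\chi^{-1}(2)$. Indeed, the last term in the display is nonnegative for $w_k\le1$, and it is $O(\eta w_k)$ for $w_k>1$.

In particular the sequence stays positive. With $U(w)=\min\{1/\chi(w),\frac12\}$, both cases and (4) give

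$$U(w_k^+)\ge(1-a_k^2)^\nu\min\{U(w_k)+c\eta,\tfrac12\}.$$

We have $w_{k+1}\ge w_k^+$ and $\prod_{k>i}(1-a_k^2)\ge c$. Hence $U(w_k^+)\ge c\min\{\eta(k-i),1\}$, which is (e).

Define $\underline w$ by $\chi(\underline w)=L^2/\eta$. All $w_k$ are at least $\underline w$, so

$$-\alpha_k\omega_k\le\gamma_k\le C\eta\beta(\underline w)=CL^2\underline w=o(1).$$

If $\omega_k\le1$, then $\omega_{k+1}\le1+o(1)$ by (16). If $1\le\omega_k\le2$, then $\omega_{k+1}\le\omega_k+C\eta^2$ by (15) and (17). The reset gives $\omega_{i+1}=o(1)$. Since $K\eta^2=o(1)$, we get $\omega_k\le2$ throughout, and so $\gamma_k=o(1)$.

For $k\ne i+1$, (c) and (e) give $|\gamma_k|\le C\eta(1+\chi(w_k))\le C\pi_{k-i}$. For $k=i+1$, the last bound follows from $\gamma_k=o(1)$. This proves (f).

*The induction.* If $i+L\ge K$, then $D^i_k=1+o(1)$ by Lemma 5.3, and (a) and (b) follow because $k-i\le L$.

Otherwise, assume the lemma for all larger indices. For $j>i$ with $j\ge L$ we have $h_j=h$, and (14) gives

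$$D_k^{j-L}=\frac{x_k^j}{2p_k^j}D_k^j-\frac{r_k\gamma^j_k}{4hp_k^j}.\tag{21}$$

When $k=j$, the reset adds a term of modulus at most $\frac1{20}$. We shall also use $\min\{x^j_k,s^j_k\}\le2r_k^2/p_k^j$, which follows from $\omega^j_k\le2$.

Let $k\le i+L/2$ and $j\in\{i+L,i+2L,\dots\}$. Then $z_k^j>0$, so $1-x_k^j/(2p_k^j)=s_k^j/(2p^j_k)\le C\pi_{k-j}^2$ by (c). The last term of (21) is $O(\eta\pi_{k-j})$. Thus $|D_k^{j-L}-D_k^j|\le C\pi_{k-j}^2$. Summing along the chain, whose last member is driven by $Z$, gives $|D^i_k-1|\le C/L^2+o(1)$. This proves (a).

Now let $j=i+L$. For $i+L/2\le k\le j+L/2$, (21) gives $|D^i_k|\le1.1\le2L\pi_{k-i}$. For $k\ge j+L/2$ we have $p^j_k\ge cLr_k$ and $x_k^j/p_k^j\le C/L^2$. Then (21) gives $|D_k^i|\le C\pi_{k-j}/L\le\pi_{k-i}$.

Finally, $F_k^i=\max\{z_k^j,0\}+O(r_k)$. By (a) and (b) for $j$, we have $z_i^j=hr_i(L+O(1))$, and $z_k^j\le hr_i(L/2+O(1))$ for $k\ge i+L/2$. For these $k$, (19) gives $z_k^i\le-h_ir_i(L/2-C)$. This proves (b). □

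### 5.6 Determining the parameters

The identity $[\dot p]-[\dot z]=\frac12[\dot x]+\frac12[\dot s]-2[\dot z]$ and (19) give

$$\begin{aligned}\sum_im_i\big([\dot p^i]-[\dot z^i]\big)={}&\sum_{i<K}\frac{m_i}2[\dot s^i]+\sum_{i<L}\frac{m_i}2[\dot x^i]\\&+\sum_{i<M}2\Big(m_*-\frac{h_i^2}{h^2}\Big)[\dot F^i]-2m_*L[\dot Z].\end{aligned}\tag{22}$$

The three sums have nonnegative coefficients. Absorbing their square roots into the vectors, we write the terms in order as $[\zeta^1],\dots,[\zeta^{K'}]$.

By Lemma 5.4, $|\dot z_k^i|\le CLr_k\pi_{k-i}$ for $k\ge i-L$. We also have $|\dot s_k^i|\le CLr_k\pi_{k-i}$ for all $k$. This follows from (14), using $s/p\le C\pi_{k-i}^2$ for $k<i$, $s/p\le2$ for $k\ge i$, and the bound on the reset. As $\dot x=\dot s+2\dot z$ and $L$ is large,

$$|\zeta_k^l|\le L^2r_k\pi_{k-i(l)}.\tag{23}$$

With sums taken over all bulk and blocking sequences, define

$$S_k=\sum\text{mass}\cdot\big(1-\chi(w_k^+)\big)\big(2(w_k^+-w_k)-\alpha_kg(w_k)\big).$$

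If $k$ is the last step of outer iteration $j$, also define $\Psi^{(j)}=2n_0\sum\text{mass}\cdot\psi\big((w_k^+)^{1/2}\big)$.

**Lemma 5.5** *The parameters can be chosen so that, for all $i,j,k$ and all $l\le K'$,*

$$R\xi^l=\zeta^l,\qquad G=\tilde G,\qquad\tilde u_i=u_i,\qquad S_k=0,\qquad\Psi^{(j)}=\tau-1.$$

**Proof** We pair the last three equations with $\varphi_i$, $u_k$ and $\sigma_j$, respectively. We claim that each residual has fixed, opposite signs at the two ends of the range of its parameter, whatever the other parameters are. For $\tilde u_i-u_i$ this is Lemma 5.4(d).

Consider $S_k$. Except at a reset, the last factor in its definition equals $\bar w_k(\gamma_k+2\dot x_k\dot s_k/r_k^2)$. There are three contributions.

- By Lemma 5.3, the bulk contributes $N\alpha_k(1-\chi(\bar w_k))g(\bar w_k)(1+o(1))+O_L(1)$. This is negative and of order $L/\eta$.
- By (15) and Lemma 5.4(c), (e), (f), blocking sequence $i\ne k$ contributes $O(\pi_{k-i}^2/\eta)$. These terms add up to $O(1/\eta)$.
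- Blocking sequence $k$ has $w_k\asymp1$ and $w_k^+=u_k=o(1)$. Its contribution is positive and of order $\chi(u_k)$.

The constants in these three orders do not depend on $L$. Hence $S_k<0$ when $\chi(u_k)=1/\eta$, and $S_k>0$ when $\chi(u_k)=L^2/\eta$.

Next consider $\Psi^{(j)}$. For $w\le C$ we have $\psi(\sqrt w)\le C+\chi(w)$. By Lemma 5.4, the blocking sequences therefore contribute $O_L(J\eta+\eta\log K)$ to $\Psi^{(j)}/n$. With Lemma 5.3 this gives

$$\Psi^{(j)}/n=\psi(\sqrt{w_*}\exp\sigma_j)+o(\eta^{1/4}).$$

So $\Psi^{(j)}-\tau+1$ has the sign of $\sigma_j$ at $\sigma_j=\pm\eta^{1/4}$. The claim is proved.

The parameters range over a compact convex set, and all the quantities above depend continuously on them. Orient each scalar residual so that it is positive at the upper end of its interval. Define a map that subtracts from each scalar parameter its residual and projects the result onto the interval. Let the map also send $\xi^l$ to $R^{-1}\zeta^l$ and $G$ to $\tilde G$.

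By (23) and Lemma 5.3, this map sends the parameter set into itself. Brouwer's theorem gives a fixed point. By the claim, no scalar parameter of the fixed point is at an endpoint, so all residuals vanish. □

## 6 Complexity of the algorithm

**Theorem 6.1** *Let $\psi$ be admissible and $0<\varepsilon\le1$. A run of the algorithm in Fig. 1 with floor $t_0$ has at most*

$$\Big(1+4\nu\psi''(t_0)\log\frac{\Psi_0}\tau\Big)\Big(1+\frac1\theta\log\frac n\varepsilon\Big)$$

*inner iterations. For $n\ge2$ and $\tau=\kappa n$, with $\theta$ and $\kappa$ fixed, this is $O(\psi''(t_0)\log\frac n\varepsilon)$.*

**Proof** By Lemmas 4.1 and 4.2 and (5), the first factor bounds the length of each inner loop. The second factor bounds the number of outer iterations. If $\tau=\kappa n$, then $\Psi_0/\tau$ is a constant. □

**Theorem 6.2** *Let $\psi$ be admissible, $\theta\in(0,1)$ and $\kappa>0$. There are constants $c_1>0$ and $t_1\in(0,1]$, depending only on $\psi,\theta,\kappa$, with the following property. Suppose that*

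$$0<t_0\le t_1,\qquad n\ge\psi''(t_0)^2\text{ is even},\qquad0<\varepsilon\le1,\qquad\log\frac n\varepsilon\le\psi''(t_0)^{1/5}.$$

*Then there is an LO problem with $n$ variables on which the algorithm in Fig. 1, with $\tau=\kappa n$, has floor $t_0$ and makes at least*

$$c_1\,\psi''(t_0)\log\frac n\varepsilon$$

*inner iterations.*

**Proof** Since $\Gamma\to\infty$ as $t_0\to0$, Sect. 5 applies for small $t_1$. Take the parameters from Lemma 5.5. As $\tilde u_i=u_i$, the resets change nothing, and all the sequences are trajectories. Adding (18) and (22) gives (11), so Lemma 5.1 yields an LO problem.

For step $k$ on this problem, (6) and (8) give $\alpha_kf'(\alpha_k)=n_0S_k=0$. Since $\alpha_k<1$, Lemma 3.2 shows that $\alpha_k$ is the exact step.

By Lemmas 5.3 and 5.4, the range of the $u_i$ and (12), every trajectory satisfies $\chi(w_k^+)\le L^2/\eta\le X$. Hence $v\ge t_0e$ throughout.

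It remains to check the test of the inner loop. The steps assigned to an outer iteration decrease $\Psi$ and end at $\Psi=\tau-1$. By Lemma 4.2, the value before the last of these steps is at least $(\tau-1)(1+\frac1{4\nu X})$. This exceeds $\tau$, because $\tau\ge\kappa X^2$ and $X$ is large.

The algorithm therefore makes exactly the $K$ prescribed steps. By (5), (12) and (13), $K\ge cL^{-2}\Gamma\log\frac n\varepsilon$. □

**Corollary 6.3** *Let $\psi$ be the kernel function (1), and let $\lambda=1+1/t_0$. Use exact line search and $\tau=\kappa n$, with $\theta$ and $\kappa$ fixed. Suppose that $\lambda$ is sufficiently large, $n\ge4\lambda^4$ is even, $0<\varepsilon\le1$ and $\log\frac n\varepsilon\le\lambda^{2/5}$. Then the largest number of inner iterations among runs with floor $t_0$ is*

$$\Theta\Big(\lambda^2\log\frac n\varepsilon\Big).$$

**Proof** We have $\psi''(t)=1+2(1+2t)/(t+t^2)^2$, so $\lambda^2\le\psi''(t_0)\le2\lambda^2$ for small $t_0$. Apply Theorems 6.1 and 6.2. □

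By Theorem 6.1, the bound $O(\sqrt n\log\frac n\varepsilon)$ announced in [11] holds with exact line search for every run with $\lambda=O(n^{1/4})$. At $\lambda=(n/4)^{1/4}$ it is attained, for the accuracies allowed in the corollary. Those runs contain coordinates $v_i=O(n^{-1/4})$, again by Theorem 6.1. Thus even exact line search guarantees no floor independent of $n$.

## 7 Conclusions

For admissible kernel functions, exact line search and a threshold proportional to $n$, a floor $t_0$ limits the cost of a large update to $O(\psi''(t_0))$ steps in every dimension. This order is attained throughout a complete run in the range of Theorem 6.2. It is $t_0^{-2}$ for both the modified and the classical logarithmic kernel, so in this range the modification in [11] affects only the constant. For $\psi'(t)=t-t^{-q}$ it is $t_0^{-(q+1)}$.

Our construction does not cover $n<\psi''(t_0)^2$ or accuracies beyond (9). In particular, it does not determine the worst case for (1) among runs that fall well below $n^{-1/4}$.
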